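\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{definition*}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\per}{per}

\begin{document}

\begin{frontmatter}

\title{Soft Budgets and Determinacy in Constrained Weighted Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Budget constraints can create a continuum of coalitionwise stable networks, all of which survive trembles in the weights.
We ask which networks survive when each budget is replaced by an increasingly steep cost of effort, and when only one does.
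For smooth, componentwise concave payoffs, these \emph{budget-perfect equilibria} exist and are generically odd in number.
When payoffs are linear and represent strict rankings of one's own coalitions, they are the stable allocations of matching theory.
Our main results characterize the hypergraphs of coalitions on which these equilibria are determinate.
Uniqueness holds for all strict rankings and almost all budgets if and only if every nonsingular square submatrix of the incidence matrix has determinant equal, up to sign, to its permanent.
On the same hypergraphs, and on no others, the set of stable allocations is always contractible.
The rural hospitals theorem always holds if and only if no even cycle contains a coalition of three or more agents, and uniqueness holds for all rankings and all budgets if and only if there is no even cycle.
We also prove versions of these results for nonlinear payoffs with congestion externalities.
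\end{abstract}

\begin{highlights}
\item We refine coalitionwise stability by perturbing the budgets.
\item For smooth, componentwise concave payoffs, the refinement generically selects an odd number of networks.
\item Under congestion, generic uniqueness is characterized by a comparison of determinants and permanents.
\item For strict rankings, we characterize the hypergraphs on which the rural hospitals theorem holds.
\end{highlights}

\end{frontmatter}

\section{Introduction}

Pairwise stability, introduced by Jackson and Wolinsky \cite{JW}, tests a network one link at a time.
Bich and Morhaim \cite{BM} showed that stable networks exist under mild assumptions once links have continuous weights.
Bich and Fixary \cite{BF} showed that, in large classes of games, their number is generically finite and odd.

Recently, Fixary, Castera and Laraki \cite{FCL} extended this theory to coalitions of any size and to agents with limited budgets.
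They proved the existence of \emph{coalitionwise stable} networks and studied two refinements, based on perturbed environments and on trembling hands.
Budgets, however, destroy determinacy.
If all agents want more of each of their coalitions, then every network in which no weight can feasibly be raised is stable.
With linear payoffs, the two refinements retain all these networks, however the agents rank their coalitions.

The co-author model of \cite{FCL} describes scarce time in two ways, by a budget and by a convex cost of total effort.
This suggests a question.
A budget is an idealization of a very steep cost, so \emph{which stable networks are limits of stable networks under increasingly steep costs, and when is there only one?}

The first objective of this paper is to identify these limits, which we call \emph{budget-perfect equilibria}.
For smooth, componentwise concave payoffs, they are the networks supported by one shadow price per agent (see Theorem \ref{thm_prices}).
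Generically, their number is odd and the shape of the costs does not matter (see Theorem \ref{thm_odd}).
When payoffs represent strict rankings, they are the stable allocations that Aharoni and Fleiner \cite{AF} and Bir\'o and Fleiner \cite{BiF} derive from the lemma of Scarf \cite{Scarf}.
Castera, Fixary and Laraki \cite{CFL} connect networks with matching by letting agents alter several weights at once.
Here the connection appears although only one weight is ever altered.

The second and main objective is to find the hypergraphs of coalitions on which the prediction is determinate.
For strict rankings and arbitrary capacities, the answer is as follows (see Theorems \ref{thm_main}, \ref{thm_rural} and \ref{thm_unique}).
\begin{center}
\begin{tabular}{p{0.45\textwidth}|p{0.45\textwidth}}
Property, for all rankings & Necessary and sufficient condition\\ \hline
One equilibrium for all budgets & No even cycle\\[4pt]
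The same workloads in all equilibria, for all budgets & No even cycle through a coalition of three or more agents\\[4pt]
One equilibrium for almost all budgets; equivalently, a contractible equilibrium set for all budgets & $\lvert\det B\rvert\in\{0,\per B\}$ for every square submatrix $B$ of the incidence matrix
\end{tabular}
\end{center}
The theorems also treat nonlinear games in which the marginal value of a coalition falls with its weight and with the workloads of its members.

The closest results in matching theory concern graphs.
Ba\"iou and Balinski \cite{BB} prove that a bipartite allocation problem with nondegenerate quotas has a unique stable allocation.
Azevedo and Leshno \cite{AL} obtain uniqueness for generic capacities in two-sided continuum markets, and Sandholtz and Tai \cite{ST} relate uniqueness to continuity.
The invariance of workloads is the rural hospitals theorem of Roth \cite{Roth}; see Irving and Scott \cite{IS} for nonbipartite graphs.
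Our theorems determine exactly how far generic uniqueness and the rural hospitals theorem extend beyond graphs.
For hypergraphs, P\'apai \cite{Papai} characterizes the families of coalitions that always admit a unique stable \emph{partition}, and recent work studies existence and computation \cite{BCS,Csaji}.
To our knowledge, the three characterizations above are new, as is the contractibility statement for hypergraphs.

Several tools are borrowed.
Selecting from a continuum by smoothing a feasibility constraint goes back to Nash \cite{Nash}, and penalties are a standard method for games with coupled constraints \cite{FK}.
Price conditions similar to ours appear in two-sided matching \cite{GH}.
The determinant condition was introduced by Banaji, Donnell and Baigent \cite{BDB}, following Craciun and Feinberg \cite{CF}, to exclude multiple steady states of chemical reaction systems, and Lemma \ref{lem_sign} adapts their argument.
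Deducing connectedness from uniqueness in nearby problems is an idea familiar from complementarity theory \cite{GS}.
We implement it with the proximal multiplier construction of Rockafellar \cite{Rock}.

\section{The Model}

We use the framework of \cite{FCL}.
A \emph{hypergraph} $(I,E)$ consists of a finite set $I$ of agents and a nonempty set $E$ of nonempty subsets of $I$, called coalitions.
Its \emph{incidence matrix} $A\in\{0,1\}^{I\times E}$ has $A_{ie}=1$ if and only if $i\in e$.
A \emph{constrained network game} $G$ on $(I,E)$ specifies budgets $b_i\in(0,+\infty)$, capacities $c_e\in(0,1]$, and payoff functions $u_i$ on the set of networks $X=\prod_{e\in E}[0,c_e]$.
The \emph{workload} of agent $i$ is
$$s_i(x)=(Ax)_i=\sum_{e\ni i}x_e.$$
A network $x\in X$ is \emph{feasible} if $s_i(x)\le b_i$ for all $i$.
Agent $i$ is \emph{saturated} if $s_i(x)=b_i$.

\begin{definition*}[Fixary--Castera--Laraki \cite{FCL}]
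A feasible network $x$ is \emph{coalitionwise stable} if, for every $e\in E$:
\begin{enumerate}
\item No decrease of $x_e$ strictly benefits a member of $e$.
\item No feasible increase of $x_e$ strictly benefits all members of $e$.
\end{enumerate}
The set of these networks is denoted by $\cE(G)$. $\Diamond$
\end{definition*}

\begin{theorem*}[Fixary--Castera--Laraki {\cite[Theorem 3.1]{FCL}}]
If each $u_i$ is continuous, and quasiconcave in $x_e$ for each $e\ni i$, then $\cE(G)\neq\emptyset$.
\end{theorem*}

This covers games without budgets, since a budget larger than $\lvert E\rvert$ never binds.
We write $\partial_e$ for the derivative with respect to $x_e$.
A game $G$ is called:
\begin{enumerate}
\item \emph{smooth} if each $u_i$ is the restriction of a $C^2$ function on $\R^E$ and, on $X$, is concave in $x_e$ for each $e\ni i$.
\item \emph{congested} if it is smooth and, for all $e\in E$, $i\in e$ and $x,y\in X$,
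$$\bigl[x_e\ge y_e\text{ and }s_j(x)\ge s_j(y)\text{ for all }j\in e\bigr]\ \Longrightarrow\ \partial_eu_i(x)\le\partial_eu_i(y).$$
It is \emph{strictly congested} if, in addition, the conclusion is strict when $x_e>y_e$.
\item a \emph{ranking game} if $u_i(x)=\sum_{e\ni i}r_{ie}x_e$, where, for each $i$, the numbers $r_{ie}$ are nonzero and distinct.
A coalition $e$ is then \emph{acceptable} if $r_{ie}>0$ for all $i\in e$.
\item \emph{tie-free} if it is strictly congested or a ranking game.
\end{enumerate}
Ranking games are congested.
So are games in which each agent's payoff is a sum of concave $C^2$ functions, one for each of his own weights.
Section \ref{sec_app} gives an example with externalities.

To state generic results, let $a=(a_{ie})_{e\in E,\,i\in e}$ be a real vector and let $b\in(0,+\infty)^I$.
We denote by $G(a,b)$ the game with the capacities of $G$, budgets $b$, and payoffs $u_i(x)+\sum_{e\ni i}a_{ie}x_e$.
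``Almost every'' refers to Lebesgue measure.

\section{Budget-Perfect Equilibria}

A \emph{cost profile} is a family $\psi=(\psi_i)_{i\in I}$ of convex, nondecreasing $C^1$ functions on $\R$.
The \emph{soft game} $G^\psi$ has the same set of networks as $G$, no budget constraints, and payoffs $u_i(x)-\psi_i(s_i(x))$.
If $G$ is smooth, the theorem above gives $\cE(G^\psi)\ne\emptyset$.

\begin{definition}[Budget-perfect equilibrium]
A \emph{softening} of the budgets of $G$ is a sequence $(\psi^n)$ of cost profiles such that, for every $i\in I$,
$$\psi^n_i(t)\longrightarrow0\quad(t<b_i)\qquad\text{and}\qquad\psi^n_i(t)\longrightarrow+\infty\quad(t>b_i).$$
A network $x$ is a \emph{budget-perfect equilibrium} if there are a softening $(\psi^n)$ and networks $x^n\in\cE(G^{\psi^n})$ converging to $x$.
The set of these networks is denoted by $\cB(G)$. $\Diamond$
\end{definition}

In a soft game, an agent charges the same marginal cost to all his coalitions.
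This requirement persists in the limit.
For $\lambda\in\R^I$, define
$$m_e(x,\lambda)=\min_{i\in e}\bigl(\partial_eu_i(x)-\lambda_i\bigr).$$
Let $Z(G)$ be the set of pairs $(x,\lambda)\in X\times\R^I$ such that, for all $e\in E$ and $i\in I$,
\begin{gather}
x_e>0\ \Rightarrow\ m_e(x,\lambda)\ge0,\qquad x_e<c_e\ \Rightarrow\ m_e(x,\lambda)\le0,\label{eq_foc}\\
\lambda_i\ge0,\qquad s_i(x)\le b_i,\qquad\lambda_i\bigl(b_i-s_i(x)\bigr)=0.\label{eq_slack}
\end{gather}

\begin{theorem}\label{thm_prices}
Let $G$ be a smooth game.
Then $x\in\cB(G)$ if and only if $(x,\lambda)\in Z(G)$ for some $\lambda$.
Moreover, $\cB(G)$ is a nonempty compact subset of $\cE(G)$.
\end{theorem}

\begin{proof}
See \ref{pf_prices}.
\end{proof}

In ranking games, the prices can be eliminated.
What remains is the usual definition of a \emph{stable allocation} \cite{BB,BiF}.

\begin{corollary}\label{cor_alloc}
Let $G$ be a ranking game.
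A feasible network $x$ is budget-perfect if and only if:
\begin{enumerate}
\item Every coalition with positive weight is acceptable.
\item Every acceptable $e$ with $x_e<c_e$ is \emph{dominated} at some member $i$, meaning that $i$ is saturated and $r_{if}\ge r_{ie}$ for all $f\ni i$ with $x_f>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $(x,\lambda)\in Z(G)$.
If $x_f>0$, then $r_{if}\ge\lambda_i\ge0$ for all $i\in f$, so $f$ is acceptable.
If $e$ is acceptable and $x_e<c_e$, then some $i\in e$ has $\lambda_i\ge r_{ie}>0$, and $e$ is dominated at $i$.
Conversely, let $\lambda_i=\min\{r_{if}:f\ni i,\ x_f>0\}$ if $i$ is saturated, and $\lambda_i=0$ otherwise.
The two conditions then give (\ref{eq_foc}) and (\ref{eq_slack}).
\end{proof}

By contrast, the refinements of \cite{FCL} eliminate nothing in a ranking game.
The gain from changing one weight does not depend on the other weights.
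Hence every coalitionwise stable network is a trembling-hand equilibrium, and therefore a perturbed equilibrium by \cite[Theorem 4.2]{FCL}.

The next result shows that softening the budgets restores generic oddness.

\begin{theorem}\label{thm_odd}
Let $G$ be a smooth game.
For almost every $(a,b)$:
\begin{enumerate}
\item The set $\cB(G(a,b))$ is finite and has odd cardinality.
\item For every softening $(\psi^n)$ of $b$, the sets $\cE(G(a,b)^{\psi^n})$ converge to $\cB(G(a,b))$ in the Hausdorff distance.
\end{enumerate}
If $G$ is a ranking game, then the first assertion also holds for $a=0$ and almost every $b$.
\end{theorem}

\begin{proof}
See \ref{pf_odd}.
\end{proof}

\section{Determinacy and the Structure of Coalitions}

We now fix the hypergraph and let the payoffs, capacities and budgets vary.

\subsection{Uniqueness for Almost All Budgets}

The \emph{permanent} $\per B$ of a square matrix is obtained from the expansion of $\det B$ by omitting the signs.
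For a submatrix of $A$, it counts the one-to-one assignments of the selected coalitions to selected agents who belong to them.

\begin{definition*}[Banaji--Donnell--Baigent \cite{BDB}, for $0/1$ matrices]
The hypergraph $(I,E)$ is \emph{strongly sign determined} if every square submatrix $B$ of $A$ satisfies
$$\det B=0\qquad\text{or}\qquad\lvert\det B\rvert=\per B.\quad\Diamond$$
\end{definition*}

\begin{theorem}\label{thm_main}
For a hypergraph $(I,E)$, the following are equivalent.
\begin{enumerate}
\item $(I,E)$ is strongly sign determined.
\item For every strictly congested game $G$ on $(I,E)$ and every cost profile $\psi$, the set $\cE(G^\psi)$ is a singleton.
\item For every congested game $G$ on $(I,E)$, the set $\cB(G)$ is connected, and it is contractible if the payoffs are semialgebraic.
\item For every congested game $G$ on $(I,E)$, the set $\cB(G(a,b))$ is a singleton for almost every $(a,b)$.
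\item For every ranking game $G$ on $(I,E)$, the set $\cB(G(0,b))$ is a singleton for almost every $b$.
\end{enumerate}
If these conditions fail, then there are a ranking game $G$ with unit capacities and a nonempty open set $U$ of budgets such that $\cB(G(0,b))$ is disconnected for every $b\in U$, and has at least three elements for almost every $b\in U$.
\end{theorem}

\begin{proof}
See \ref{pf_main}.
\end{proof}

Thus each hypergraph falls into one of two cases.
Either multiple stable allocations require exceptional budgets and always form a contractible set, or some rankings produce separated stable allocations that persist under small changes of the budgets.

\subsection{Workloads and Uniqueness for All Budgets}

Exceptional budgets matter, since the unit budgets of the marriage problem are among them.
What happens there depends on the cycles of the hypergraph.
A \emph{cycle of length $k\ge2$} is a sequence $(i_1,e_1,\dots,i_k,e_k)$ of distinct agents and distinct coalitions such that $\{i_t,i_{t+1}\}\subset e_t$, with indices taken modulo $k$.
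It is \emph{even} if $k$ is even.
For instance, two coalitions with two common members form an even cycle.

Call a ranking game \emph{integral} if its capacities equal one and its budgets are integers.
The $0/1$ networks in $\cB(G)$ are then the stable hypergraph $b$-matchings of \cite{BCS}.

\begin{theorem}\label{thm_rural}
For a hypergraph $(I,E)$, the following are equivalent.
\begin{enumerate}
\item No even cycle contains a coalition with three or more members.
\item In every tie-free game on $(I,E)$, each agent has the same workload in all budget-perfect equilibria.
\item In every integral ranking game on $(I,E)$, each agent has the same workload in all $0/1$ budget-perfect equilibria.
\end{enumerate}
Under these conditions, if an agent is unsaturated in one budget-perfect equilibrium of a tie-free game, then each of his coalitions has the same weight in all of them.
\end{theorem}

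\begin{theorem}\label{thm_unique}
For a hypergraph $(I,E)$, the following are equivalent.
\begin{enumerate}
\item There is no even cycle.
\item Every tie-free game on $(I,E)$ has exactly one budget-perfect equilibrium.
\item Every integral ranking game on $(I,E)$ has at most one $0/1$ budget-perfect equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm_rural} and \ref{thm_unique}]
See \ref{pf_cycles}.
\end{proof}

The next proposition relates these conditions to Theorem \ref{thm_main} and supplies examples.

\begin{proposition}\label{prop_classes}
A hypergraph is strongly sign determined in each of the following cases.
\begin{enumerate}
\item No even cycle contains a coalition with three or more members. This includes all graphs.
\item Every agent belongs to at most two coalitions.
\item Any two coalitions are disjoint or nested.
\end{enumerate}
\end{proposition}

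\begin{proof}
See \ref{pf_cycles}.
\end{proof}

The three classes in the introduction are therefore nested, and the inclusions are strict.
The graph consisting of a cycle of length four satisfies the condition of Theorem \ref{thm_rural} but not that of Theorem \ref{thm_unique}.
The hypergraph with coalitions $\{1,2\}$ and $\{1,2,3\}$ satisfies the condition of Theorem \ref{thm_main} but not that of Theorem \ref{thm_rural}.

\section{Some Applications}\label{sec_app}

In the linear congestion co-author game of \cite{FCL}, coalitions are research projects and
$$u_i(x)=\sum_{e\ni i}x_e\Bigl(\alpha_{i,e}-\beta_{i,e}\sum_{j\in e}s_j(x)\Bigr)-\gamma_is_i(x)-\kappa_is_i(x)^2,$$
where all parameters are nonnegative.

\subsection{Bilateral Projects}

\begin{proposition}
Suppose that every project has two members and that $\beta_{i,e}=\beta_i>0$ does not depend on $e$.
\begin{enumerate}
\item Without budgets, there is exactly one coalitionwise stable network.
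\item With budgets, the budget-perfect equilibria form a contractible set on which every workload is constant.
For almost every $(\alpha,b)$, this set is a singleton.
\end{enumerate}
\end{proposition}

\begin{proof}
For $e=\{i,j\}$, differentiation gives
$$\partial_eu_i(x)=\alpha_{i,e}-\gamma_i-\beta_ix_e-2(\beta_i+\kappa_i)s_i(x)-\beta_is_j(x).$$
The game is therefore strictly congested, and its payoffs are polynomials.
Apply Proposition \ref{prop_classes} and Theorems \ref{thm_main} and \ref{thm_rural}, taking $\psi=0$ for the first assertion.
\end{proof}

\subsection{A Collective Project}

One project with three members is enough to destroy generic uniqueness, even without externalities.

\begin{example}
Take the projects $e=\{1,2\}$, $f=\{1,3\}$ and $g=\{1,2,3\}$ of \cite[Example 5.1]{FCL}, with unit capacities.
Then
$$A=\begin{pmatrix}1&1&1\\1&0&1\\0&1&1\end{pmatrix},\qquad\det A=-1,\qquad\per A=3.$$
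Choose the parameters so that
$$u_1(x)=3x_e+2x_f+x_g,\qquad u_2(x)=x_e+2x_g,\qquad u_3(x)=x_f+2x_g,$$
and suppose that $\max\{b_2,b_3\}<b_1<\min\{1,b_2+b_3\}$.
Every feasible network that saturates researcher 1 is coalitionwise stable.
These networks form a triangle, and they all survive both refinements of \cite{FCL}.

We now apply Corollary \ref{cor_alloc}.
Since $x_e\le b_2<b_1$, project $e$ must be dominated at researcher 2, who is thus saturated.
If $f$ is dominated at researcher 1, then he is saturated and $x_g=0$.
Otherwise researcher 3 is saturated, and domination of $g$ requires that researcher 1 be saturated or that $x_ex_f=0$.
With $d=\min\{b_2,b_3\}$, this leaves three values of $(x_e,x_f,x_g)$, each of which satisfies the corollary:
$$(b_2,\,b_1-b_2,\,0),\qquad(b_1-b_3,\,b_1-b_2,\,b_2+b_3-b_1),\qquad(b_2-d,\,b_3-d,\,d).$$
In the first, researcher 1 is fully occupied and refuses the collective project.
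In the last, he has spare time and the collective project is as large as his partners' budgets allow. $\Diamond$
\end{example}

The same matrix occurs in every three-sided market containing coalitions $\{1,2,3'\}$, $\{1,2',3\}$ and $\{1,2,3\}$.
By Theorem \ref{thm_main}, generic uniqueness fails for some rankings in every such market.

\section{Further Remarks}

A hard budget only records whether an agent has time left.
A steep cost also requires him to value that time equally in all his coalitions.
In smooth games this generically reduces a continuum of stable networks to a finite set, and in congested games the hypergraph decides whether uniqueness is guaranteed.

Some restriction on payoffs, such as congestion, is needed for the last conclusion.
Take $e=\{1,2\}$ and $f=\{1,3\}$, unit capacities, budgets larger than two, and the common payoff $(x_e-\frac12)(x_f-\frac12)$.
There is no cycle, yet $(0,0)$, $(\frac12,\frac12)$ and $(1,1)$ are all budget-perfect.

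Two extensions are not treated here.
The first concerns payoffs that are only componentwise quasiconcave, a property that may be lost when a convex cost is subtracted.
The second is to find the analogue of Theorem \ref{thm_main} for the substitutable, size-monotone choice functions of Alkan and Gale \cite{AG}.

\appendix

\section{Proof of Theorem \ref{thm_prices}}\label{pf_prices}

For a smooth game $G$, fix $L>\max\{\lvert\partial_eu_i(x)\rvert:x\in X,\ e\in E,\ i\in e\}$ and put $K=X\times[0,L]^I$.
If $(x,\lambda)\in Z(G)$ and $\lambda_i>0$, then $s_i(x)=b_i>0$, so (\ref{eq_foc}) gives $\lambda_i<L$.
Conditions (\ref{eq_foc}) and (\ref{eq_slack}) are preserved under limits.
Hence $Z(G)$ is a compact subset of $K$.

\begin{lemma}\label{lem_foc}
A network $x$ belongs to $\cE(G^\psi)$ if and only if (\ref{eq_foc}) holds with $\lambda_i=\psi_i'(s_i(x))$.
\end{lemma}

\begin{proof}
The payoff of $i\in e$ in $G^\psi$ is concave in $x_e$, with derivative $\partial_eu_i(x)-\lambda_i$ at $x$.
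If $x_e>0$, no member gains from a decrease exactly when all these derivatives are nonnegative.
If $x_e<c_e$ and they are all positive, a small increase benefits every member.
If one is nonpositive, the corresponding member gains from no increase.
\end{proof}

\begin{lemma}\label{lem_limit}
Let $(\psi^n)$ be a softening.
Let $G_n$ be smooth games on $X$ whose marginal payoffs $\partial_eu^n_i$, $i\in e$, converge uniformly to those of $G$.
Let $x^n\in\cE(G_n^{\psi^n})$ and $\lambda^n_i=(\psi^n_i)'(s_i(x^n))$.
Then $(x^n,\lambda^n)$ is bounded, and all its limit points belong to $Z(G)$.
\end{lemma}

\begin{proof}
Comparing derivatives with difference quotients gives
\begin{equation}\label{eq_der}
(\psi^n_i)'(t)\longrightarrow0\quad(t<b_i),\qquad(\psi^n_i)'(t)\longrightarrow+\infty\quad(t>b_i).
\end{equation}
For large $n$ we have $0\le\lambda^n_i\le L$.
This follows from Lemma \ref{lem_foc} if $s_i(x^n)>0$, and from (\ref{eq_der}) if $s_i(x^n)=0$.
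Let $(x,\lambda)$ be the limit of a subsequence.
Condition (\ref{eq_foc}) passes to the limit.
Since $(\psi^n_i)'$ is nondecreasing, (\ref{eq_der}) shows that $s_i(x)>b_i$ would make $\lambda^n_i$ unbounded, and that $s_i(x)<b_i$ implies $\lambda_i=0$.
This is (\ref{eq_slack}).
\end{proof}

For $\lambda\in[0,L]^I$, define the cost profile
\begin{equation}\label{eq_pen}
\psi^{n,\lambda}_i(t)=\frac1{2n}\bigl(\max\{0,\lambda_i+n(t-b_i)\}\bigr)^2.
\end{equation}
For any sequence $(\lambda^n)$ in $[0,L]^I$, the sequence $(\psi^{n,\lambda^n})$ is a softening.
Soft games have stable networks, so $\cB(G)$ is nonempty by compactness of $X$.
By Lemma \ref{lem_limit}, it is contained in the projection of $Z(G)$.
Conversely, if $(x,\lambda)\in Z(G)$, then (\ref{eq_slack}) gives
\begin{equation}\label{eq_exact}
(\psi^{n,\lambda}_i)'(s_i(x))=\lambda_i\qquad(i\in I).
\end{equation}
By Lemma \ref{lem_foc}, $x$ is stable in $G^{\psi^{n,\lambda}}$ for every $n$.
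Thus $\cB(G)$ is the projection of $Z(G)$, and it is compact.

Finally, let $(x,\lambda)\in Z(G)$.
If $x_e>0$, then $\partial_eu_i(x)\ge0$ for all $i\in e$, so no decrease is profitable.
If $x_e<c_e$, then some $i\in e$ has $\partial_eu_i(x)\le\lambda_i$.
Either $\lambda_i=0$ and $i$ gains from no increase, or $i$ is saturated and no increase is feasible.
Hence $x\in\cE(G)$. $\square$

We record one more fact for later use.

\begin{lemma}\label{lem_fiber}
For $x\in\cB(G)$, the set $Z_x=\{\lambda:(x,\lambda)\in Z(G)\}$ is star-shaped.
\end{lemma}

\begin{proof}
Let $\lambda^*_i=\min\{\partial_eu_i(x):e\ni i,\ x_e>0\}$ if $i$ is saturated, and $\lambda^*_i=0$ otherwise.
Every $\lambda\in Z_x$ satisfies $\lambda\le\lambda^*$.
Every vector between $\lambda$ and $\lambda^*$ still satisfies (\ref{eq_foc}) and (\ref{eq_slack}).
\end{proof}

\section{Proof of Theorem \ref{thm_odd}}\label{pf_odd}

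\subsection{Regular pairs and their indices}

Let $[t]_0^d$ denote the point of $[0,d]$ nearest to $t$.
For a smooth game $G$, define a continuous map $\Phi$ from $\R^E\times\R^I$ to itself by
$$\Phi_e(x,\lambda)=x_e-[x_e+m_e(x,\lambda)]_0^{c_e},\qquad\Phi_i(x,\lambda)=\lambda_i-[\lambda_i+s_i(x)-b_i]_0^L.$$
Its zeros are exactly the points of $Z(G)$.
Indeed, the equations $\Phi_e=0$ say that $x\in X$ and that (\ref{eq_foc}) holds.
At a zero, $\lambda_i=L$ would force $s_i(x)=0$ and then $\Phi_i>0$.
For $\lambda_i<L$, the equation $\Phi_i=0$ is equivalent to (\ref{eq_slack}).
Since $\Phi$ differs from the identity by a bounded map, its Brouwer degree on a large ball is one.

A \emph{pattern} consists of sets $F\subset E$ and $S\subset I$, a member $v(e)\in e$ for each $e\in F$, and a value $\xi_e\in\{0,c_e\}$ for each $e\notin F$.
Its associated system is
\begin{equation}\label{eq_pattern}
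\begin{aligned}
\lambda_{v(e)}-\partial_eu_{v(e)}(x)&=0\quad(e\in F),&\qquad x_e-\xi_e&=0\quad(e\notin F),\\
b_i-s_i(x)&=0\quad(i\in S),&\lambda_i&=0\quad(i\notin S).
\end{aligned}
\end{equation}
Every $(x,\lambda)\in Z(G)$ solves such a system, with $F=\{e:0<x_e<c_e\}$, $S=\{i:\lambda_i>0\}$, and $v(e)$ attaining the minimum in $m_e$.
Call the pair \emph{regular} if:
\begin{enumerate}
\item The Jacobian of (\ref{eq_pattern}) is nonsingular at $(x,\lambda)$.
\item $s_i(x)\ne b_i$ for $i\notin S$.
\item $\partial_eu_i(x)\ne\lambda_i$ whenever $i\in e$, unless $e\in F$ and $i=v(e)$.
\end{enumerate}
Near a regular pair, $\Phi$ equals the left-hand side of (\ref{eq_pattern}).
The pair is therefore an isolated zero, and its index is the sign of the Jacobian determinant.

\subsection{Generic oddness}

Fix a pattern, and substitute $x_e=\xi_e$ for $e\notin F$ and $\lambda_i=0$ for $i\notin S$.
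In $G(a,b)$, the system says that the $C^1$ map
$$(x_F,\lambda_S)\longmapsto\Bigl(\bigl(\lambda_{v(e)}-\partial_eu_{v(e)}(x)\bigr)_{e\in F},\ (s_i(x))_{i\in S}\Bigr)$$
takes the value $((a_{v(e)e})_{e\in F},(b_i)_{i\in S})$.
The domain and target have the same dimension.
By Sard's theorem, almost every value is regular, and then has at most countably many preimages.
The other coordinates of $(a,b)$ do not enter the system, so conditions 2 and 3 exclude only countably many values of each of them.
There are finitely many patterns.
By Fubini's theorem, all pairs in $Z(G(a,b))$ are regular for almost every $(a,b)$.

For such $(a,b)$, the compact set $Z(G(a,b))$ is finite.
Its indices are $\pm1$ and sum to one, so its cardinality is odd.
By Lemma \ref{lem_fiber}, it projects bijectively onto $\cB(G(a,b))$.

If $G$ is a ranking game, Corollary \ref{cor_alloc} shows that $\cB(G(a,b))=\cB(G(0,b))$ for all $b$ and all $a$ in a fixed neighborhood of $0$.
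The last assertion of the theorem follows from Fubini's theorem.

\subsection{Convergence for every softening}

Write $G$ for a game in which all pairs are regular, and let $(\psi^n)$ be a softening.
By Lemma \ref{lem_limit}, every neighborhood of $\cB(G)$ contains $\cE(G^{\psi^n})$ for large $n$.
It remains to approximate each point of $\cB(G)$.

For $p\in\R$, let $t^n_i(p)$ be the unique solution of $t+(\psi^n_i)'(t)=p$, and put $P^n_i(p)=p-t^n_i(p)$.
Then
$$\lambda_i=(\psi^n_i)'(s_i(x))\iff\lambda_i=P^n_i(\lambda_i+s_i(x)).$$
By (\ref{eq_der}), $t^n_i(p)\to\min\{p,b_i\}$.
The functions $P^n_i$ are $1$-Lipschitz, so they converge to $\max\{0,p-b_i\}$ locally uniformly.

Define $\Phi^n$ by replacing $\Phi_i$ with $\lambda_i-P^n_i(\lambda_i+s_i(x))$.
On a sufficiently small ball around a pair in $Z(G)$, the truncation at $L$ is inactive, so $\Phi^n\to\Phi$ uniformly.
The pair has nonzero index, so $\Phi^n$ has a zero in this ball for large $n$.
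By Lemma \ref{lem_foc}, its network belongs to $\cE(G^{\psi^n})$. $\square$

\section{Proof of Theorem \ref{thm_main}}\label{pf_main}

A \emph{selection} is a pair $(F,v)$, where $F\subset E$ and $v(e)\in e$ for each $e\in F$.
Its matrix is $M(F,v)=(A_{v(e)f})_{e,f\in F}$, which has ones on the diagonal.

\begin{lemma}\label{lem_sign}
The hypergraph is strongly sign determined if and only if $\det M(F,v)\ge0$ for every selection.
In that case, for every nonzero $z\in\R^E$, there is a coalition $e$ such that
$$z_e\ne0\qquad\text{and}\qquad z_e(Az)_j\ge0\quad\text{for all }j\in e.$$
\end{lemma}

\begin{proof}
If $v$ is not injective, then $M(F,v)$ has two equal rows.
Otherwise it is a square submatrix of $A$ whose rows have been reordered to put one nonzero term of the determinant on the diagonal.
Every nonzero term of every square submatrix arises in this way.
Thus all selections have nonnegative determinant exactly when, in each nonsingular square submatrix, all nonzero terms have the sign of the determinant.
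This is the first assertion.

Suppose that the second assertion fails for $z$, and let $F$ be its support.
Choose $v(e)\in e$ with $(Az)_{v(e)}=-d_ez_e$ and $d_e>0$, for each $e\in F$.
With $M=M(F,v)$ and $D=\mathrm{diag}(d_e)$, we have $(M+D)z_F=0$.
However, principal submatrices of $M$ are matrices of selections, so
$$\det(M+D)=\sum_{J\subset F}\det M_{JJ}\prod_{e\in F\setminus J}d_e\ \ge\ \prod_{e\in F}d_e>0.$$
This is a contradiction.
\end{proof}

\subsection{Condition 1 implies condition 2}

Existence is known.
Suppose that $x\ne y$ belong to $\cE(G^\psi)$, with marginal costs $\lambda$ and $\lambda'$.
Apply Lemma \ref{lem_sign} to $x-y$.
After exchanging $x$ and $y$ if necessary, we obtain $e$ such that $x_e>y_e$ and $s_j(x)\ge s_j(y)$ for all $j\in e$.
Every $i\in e$ then satisfies $\partial_eu_i(x)<\partial_eu_i(y)$ and $\lambda_i\ge\lambda'_i$.
Hence $m_e(x,\lambda)<m_e(y,\lambda')$.
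But $x_e>0$ and $y_e<c_e$, so Lemma \ref{lem_foc} gives $m_e(x,\lambda)\ge0\ge m_e(y,\lambda')$, a contradiction.

\subsection{Condition 2 implies condition 3}

Let $G$ be congested and write $Z=Z(G)$.
For $w=(\bar x,\bar\lambda)\in K$ and $n\ge1$, the payoffs
$$u_i(x)-\frac1{2n}\sum_{e\ni i}(x_e-\bar x_e)^2$$
define a strictly congested game.
Its soft game with the costs $\psi^{n,\bar\lambda}$ of (\ref{eq_pen}) has a unique stable network $x$.
Let $\lambda_i=(\psi_i^{n,\bar\lambda})'(s_i(x))$, and set $R^n(w)=(x,\lambda)$.
These maps have three properties.
\begin{enumerate}
\item $R^n$ is continuous. Indeed, it is bounded, and its graph is closed by Lemma \ref{lem_foc}.
\item $R^n(w)=w$ for $w\in Z$, by (\ref{eq_exact}), Lemma \ref{lem_foc} and uniqueness.
\item $\max_{w\in K}\mathrm{dist}(R^n(w),Z)\to0$. To see this, apply Lemma \ref{lem_limit} to a sequence of maximizers $w^n$.
\end{enumerate}
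Thus $R^n(K)$ is connected, contains $Z$, and lies in any given neighborhood of $Z$ for large $n$.
If $Z$ were the union of two disjoint nonempty compact sets, disjoint neighborhoods of these sets would disconnect $R^n(K)$.
Hence $Z$ is connected, and so is its projection $\cB(G)$.

Suppose now that the payoffs are semialgebraic.
Then $Z$, $\cB(G)$ and the fibers $Z_x$ are compact semialgebraic sets, and so are triangulable.
In particular, there is a retraction $\rho$ of a neighborhood of $Z$ onto $Z$.
For large $n$, the map $\rho\circ R^n$ retracts the box $K$ onto $Z$.
Therefore $Z$ is contractible.
We use the following special case of a theorem of Smale.

\begin{theorem*}[Smale \cite{Smale}]
A continuous surjection between compact connected triangulable spaces, whose fibers are triangulable and contractible, induces isomorphisms of all homotopy groups.
\end{theorem*}

By Lemma \ref{lem_fiber}, this applies to the projection $Z\to\cB(G)$.
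All homotopy groups of $\cB(G)$ therefore vanish, and $\cB(G)$ is contractible by Whitehead's theorem.

\subsection{Condition 3 implies condition 4, which implies condition 5}

If $G$ is congested, then so is $G(a,b)$.
By Theorem \ref{thm_odd} and condition 3, the set $\cB(G(a,b))$ is nonempty, finite and connected for almost every $(a,b)$.
This gives condition 4.
In a ranking game, $\cB(G(a,b))=\cB(G(0,b))$ for all $b$ and all $a$ near $0$, so condition 5 follows from condition 4 by Fubini's theorem.

\subsection{Condition 5 implies condition 1}

Suppose that condition 1 fails.
We prove the last assertion of the theorem, which contradicts condition 5.
By Lemma \ref{lem_sign}, some selection has a matrix $M=M(F,v)$ with $\det M<0$.
In particular, $v$ is injective.
Put $S=v(F)$.

Define a ranking game with unit capacities as follows.
For $e\notin F$, all coefficients $r_{ie}$ are negative.
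For $e\in F$, let $r_{v(e)e}=1$, and let $r_{ie}>1$ for the other members of $e$.
Since $v$ is injective, each agent's coefficients can be chosen distinct.

Let $U$ be the set of budgets such that $b_i>1$ for $i\notin S$, and
$$(b_{v(e)})_{e\in F}=Mq\qquad\text{for some }q\in(0,1/\lvert F\rvert)^F.$$
This set is nonempty, and it is open because $M$ is invertible.
Fix $b\in U$.
Let $x$ equal $q$ on $F$ and zero elsewhere, and let $\lambda$ equal one on $S$ and zero elsewhere.
Then $(x,\lambda)$ belongs to $Z(G(0,b))$ and satisfies conditions 2 and 3 in the definition of regularity.
Order $S$ through $v$.
After removing the coordinates on which $\Phi$ is locally the identity, the Jacobian determinant is
$$\det\begin{pmatrix}0&\mathrm{Id}\\-M&0\end{pmatrix}=\det M<0.$$
Thus $(x,\lambda)$ is an isolated zero of index $-1$.

The total degree is one, so the other zeros form a nonempty compact set.
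By Lemma \ref{lem_fiber}, none of them has network $x$.
Hence $\cB(G(0,b))$ is disconnected.
By Theorem \ref{thm_odd}, its cardinality is odd, and therefore at least three, for almost every $b\in U$. $\square$

\section{Proofs of Theorems \ref{thm_rural} and \ref{thm_unique} and of Proposition \ref{prop_classes}}\label{pf_cycles}

Let $z\in\R^E$ have support $F$.
A \emph{veto assignment} for $z$ is a selection $(F,v)$, together with signs $\sigma_i\in\{-1,1\}$ for $i\in v(F)$, such that
$$\sigma_{v(e)}z_e>0\quad(e\in F)\qquad\text{and}\qquad\sigma_i(Az)_i\le0\quad(i\in v(F)).$$

\begin{lemma}\label{lem_compare}
Let $G$ be tie-free and let $x,y\in\cB(G)$.
Then $z=x-y$ has a veto assignment in which every $i\in v(F)$ with $(Az)_i=0$ is saturated at $x$ and $y$.
\end{lemma}

\begin{proof}
Take $(x,\lambda)$ and $(y,\lambda')$ in $Z(G)$.
We define $v(e)$ when $z_e>0$, and give it the sign $+1$.
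The case $z_e<0$ is symmetric.
By (\ref{eq_foc}),
\begin{equation}\label{eq_compare}
m_e(x,\lambda)\ge0\ge m_e(y,\lambda').
\end{equation}

Suppose first that $G$ is strictly congested.
Some $j\in e$ has $s_j(x)<s_j(y)$ or $\lambda_j<\lambda'_j$, since otherwise $m_e(x,\lambda)<m_e(y,\lambda')$.
By (\ref{eq_slack}), both $(s_j(x),\lambda_j)$ and $(s_j(y),\lambda'_j)$ belong to
$$\bigl([0,b_j]\times\{0\}\bigr)\cup\bigl(\{b_j\}\times\R_+\bigr),$$
which is totally ordered by the coordinatewise order.
The first pair is therefore below the second and different from it.
Put $v(e)=j$.
This agent cannot also receive the sign $-1$, and $(Az)_j\le0$.
If $(Az)_j=0$, then $\lambda'_j>\lambda_j\ge0$, so $j$ is saturated.

Suppose now that $G$ is a ranking game.
By (\ref{eq_compare}), some $j\in e$ satisfies $\lambda_j\le r_{je}\le\lambda'_j$.
Put $v(e)=j$.
Since $r_{je}\ne0$, we have $\lambda'_j>0$, so $s_j(y)=b_j\ge s_j(x)$.
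If $j$ were also selected for some $f$ with $z_f<0$, then $\lambda'_j\le r_{jf}\le\lambda_j$.
This would give $r_{je}=r_{jf}$, which is excluded.
\end{proof}

\begin{lemma}\label{lem_digraph}
Suppose that $z$ has a veto assignment.
\begin{enumerate}
\item If $z\ne0$, then there is an even cycle.
\item If every coalition on an even cycle has two members, then $Az=0$, and every member of a coalition in $F$ belongs to $v(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form a directed graph on $v(F)$, with an arc from $i$ to $v(f)$, labelled $f$, whenever $i\in f$ and $\sigma_iz_f<0$.
Each $i\in v(F)$ belongs to a coalition with $\sigma_iz_e>0$, and $\sigma_i(Az)_i\le0$.
So every vertex has an outgoing arc.
Signs alternate along arcs, and the label of an arc contains both its ends and determines its head.
Every directed cycle therefore gives an even cycle of the hypergraph.
This proves the first assertion.

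We prove the second by induction on $\lvert F\rvert$, the case $F=\emptyset$ being trivial.
Let $Q$ be a strongly connected component that no arc leaves.
Every arc with tail in $Q$ lies on a directed cycle.
Its label is thus a two-member coalition contained in $Q$, and labels no other arc.
Consequently,
$$\sum_{f:\,v(f)\in Q}\lvert z_f\rvert\ \le\ \sum_{i\in Q}\sum_{\substack{f\ni i\\\sigma_iz_f>0}}\lvert z_f\rvert\ \le\ \sum_{i\in Q}\sum_{\substack{f\ni i\\\sigma_iz_f<0}}\lvert z_f\rvert\ \le\ \sum_{f:\,v(f)\in Q}\lvert z_f\rvert.$$
All three inequalities are equalities.
The first shows that $v(f)=i$ whenever $i\in Q\cap f$ and $\sigma_iz_f>0$.
The second shows that $(Az)_i=0$ on $Q$.
The third shows that every $f$ with $v(f)\in Q$ is contained in $Q$.

Thus every coalition of $F$ that meets $Q$ is contained in $Q$.
Setting $z$ to zero on these coalitions leaves $Az$ unchanged.
The veto assignment restricts to the remaining support, and the induction hypothesis applies.
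\end{proof}

\subsection{Sufficiency of the cycle conditions}

Lemmas \ref{lem_compare} and \ref{lem_digraph} show that condition 1 implies condition 2 in both theorems.
Under the condition of Theorem \ref{thm_rural}, they also show that every member of a coalition with $x_e\ne y_e$ is saturated.
This is the last assertion of that theorem.
In both theorems, condition 2 clearly implies condition 3.

\subsection{Necessity of the cycle conditions}

Suppose that condition 1 fails.
For Theorem \ref{thm_unique}, let $(i_1,e_1,\dots,i_k,e_k)$ be a shortest even cycle.
For Theorem \ref{thm_rural}, let it be shortest among the even cycles that contain a coalition with at least three members.

Among the coalitions of this cycle, $i_t$ belongs only to $e_{t-1}$ and $e_t$.
Otherwise, after relabelling, $i_t\in e_k$ for some $2\le t\le k-1$.
Then $(i_1,e_1,\dots,i_t,e_k)$ and $(i_t,e_t,\dots,i_k,e_k)$ are shorter cycles whose lengths add up to $k+1$.
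One of them is even, and it contains $e_k$, which has at least three members.
This contradicts minimality in both cases.

Define an integral ranking game in which exactly $e_1,\dots,e_k$ are acceptable and $i_t$ prefers $e_t$ to $e_{t-1}$.
Give budget one to each $i_t$ and budget $k$ to all other agents.
Let $x$ put weight one on the $e_t$ with odd $t$, and let $y$ put weight one on those with even $t$.
All other weights are zero.
Both networks are feasible, and an unused $e_t$ is dominated at $i_{t+1}$.
By Corollary \ref{cor_alloc}, both are budget-perfect.
This completes the proof of Theorem \ref{thm_unique}.

For Theorem \ref{thm_rural}, we must show that $Ax\ne Ay$.
If $k=2$, this holds because $e_1\ne e_2$.
Let $k\ge4$, and suppose that $Ax=Ay$.
After relabelling, $e_1$ has a third member $j$, who is not among $i_1,\dots,i_k$.
Since $s_j(x)=s_j(y)$, agent $j$ also belongs to some $e_\ell$ with $\ell$ even.
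Then
$$(j,e_1,i_2,\dots,i_\ell,e_\ell)\qquad\text{and}\qquad(j,e_\ell,i_{\ell+1},\dots,i_1,e_1)$$
are even cycles through $e_1$, of lengths $\ell$ and $k-\ell+2$.
One of them is shorter than $k$, a contradiction. $\square$

\subsection{Proof of Proposition \ref{prop_classes}}

In the first case, suppose that $\det M(F,v)<0$ for some selection.
Then $v$ is injective and $M(F,v)$ has a negative real eigenvalue $-\theta$.
Extend a real eigenvector by zero to obtain $z\in\R^E$, so that $(Az)_{v(e)}=-\theta z_e$ for $e\in F$.
On the support of $z$, the map $v$ and the signs $\sigma_{v(e)}=\mathrm{sign}(z_e)$ form a veto assignment.
Since $Az\ne0$, this contradicts Lemma \ref{lem_digraph}.
The conclusion follows from Lemma \ref{lem_sign}.

In the second case, let $B$ be a nonsingular square submatrix.
Its transpose is the incidence matrix of a hypergraph whose coalitions have at most two members.
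The first case gives $\lvert\det B\rvert=\per B$.

In the third case, the columns of a nonsingular square submatrix $B$ are nonempty sets of rows, any two of which are disjoint or nested.
A minimal one is a singleton, since otherwise $B$ would have two equal rows.
Expanding along this column and using induction gives $\lvert\det B\rvert=\per B=1$. $\square$

\end{document}
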